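# A short convergence proof for probabilistic motion planning in Ahlfors-regular geodesic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukyanenko and Soudbakhsh extended the convergence guarantees for RRT, PRM\*, and RRT\* to robustly feasible problems in geodesic spaces that are $Q$-Ahlfors-regular on small scales, with uniform sampling. Their argument is a sketch that refers to earlier Euclidean proofs. We give a short, self-contained proof from one row of disjoint balls along a trajectory with positive clearance. For RRT and RRT\*, rooted at the start of this trajectory, we compute the expected time needed to sample the balls in order. For PRM\*, we use two union bounds. The proof needs no Poissonization, time windows, or initial exploration phase. It also weakens the hypothesis on RRT\*: any positive radii with $n r_n^{Q+1}\to\infty$ give almost sure convergence.

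**Index Terms.** Sampling-based motion planning, asymptotic optimality, metric measure spaces, nonholonomic and multi-robot systems.

## I. Introduction

This paper gives an elementary proof of the main theorem of Lukyanenko and Soudbakhsh [1, Theorem II.1]. That theorem concerns robustly feasible problems in a geodesic space whose small balls of radius $s$ have measure comparable to $s^Q$. It says that, under uniform sampling, RRT almost surely finds a feasible trajectory. It also says that PRM\* and RRT\* are asymptotically optimal when their connection radii exceed $\gamma(\log n/n)^{1/Q}$ and $\gamma(\log n/n)^{1/(Q+1)}$, respectively, for a constant $\gamma$ independent of the start and the destination.

### A. Tree planners

RRT is due to LaValle [3], and RRT\* to Karaman and Frazzoli [4]. Kleinbort et al. [6] proved that RRT is probabilistically complete by placing balls along a trajectory and waiting for the samples to visit them in order. Arguments of this kind, with balls of a fixed size, also give cost guarantees for the kinodynamic planners SST [8] and AO-RRT [9].

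Solovey et al. [7] found a gap in the original analysis of RRT\* and gave a new Euclidean proof. It is the simplest complete proof we know of, and the one that [1] adapts. It first spends a fixed fraction of the samples on an exploration phase that controls steering. It then assigns a time window to each ball and shows that every ball is hit during its window. Finally, it shows that most balls of a second, smaller family are hit during theirs. The resulting constant $\gamma$ grows with the optimal cost, so the independence from the endpoints asserted in [1] needs a further argument.

Our first contribution is to show that the waiting argument for RRT already handles RRT\*. A trajectory of length $L$ needs at most $L/h$ steps of size $h$. Each step takes $O(h^{-Q})$ samples on average, so the expected total is $O(h^{-Q-1})$. Markov's inequality then replaces all three stages above. No logarithm or lower bound on $\gamma$ arises.

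### B. Roadmap planners

PRM was introduced by Kavraki et al. [2]. Karaman and Frazzoli [4] proved almost sure optimality of PRM\* by showing that all of the large balls along a trajectory, and most of the small ones, contain samples. They handle the small balls by Poissonization, and [1] follows them. Janson et al. [5] use the same two families of balls to obtain convergence in probability.

Our second contribution is to reduce the estimate for the small balls to one union bound. We choose the centers by a last-exit version of the classical method of stepping along a curve with dividers. This makes the small balls disjoint in any metric space, even if the trajectory returns close to itself, so their probabilities add.

### C. Outline of the paper

Section II sets up the problem and the algorithms, proves the convergence theorem, and recovers the statement of [1]. Section III records the resulting radii for the examples of [1]. Section IV concludes.

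## II. Algorithms and Convergence Guarantees

### A. Mathematical Preliminaries

Let $(X,d)$ be a metric space with a Borel measure $\mu$, and write $B(x,s)$ for an open ball. The space is *$Q$-Ahlfors-regular on small scales* if there are $C,s_0>0$ such that
$$C^{-1}s^Q\le \mu(B(x,s))\le Cs^Q\qquad (x\in X,\ 0<s<s_0).$$

A *trajectory* is a continuous map $\sigma$ from a compact interval to $X$. Its length $\ell(\sigma)$ is the supremum of $\sum_j d(\sigma(t_{j-1}),\sigma(t_j))$ over finite increasing sequences of times. A *geodesic* is a trajectory whose length equals the distance between its ends.

From probability we need the mean of a geometric random variable, Markov's inequality, and the first Borel–Cantelli lemma.

### B. Assumptions, Algorithms, and Guarantees

The problem, assumptions, and algorithms are those of [1].

**Problem 1.** We are given measurable sets $X_{\rm free}\subset X_{\rm rand}\subset X$, points $x_{\rm start},x_{\rm end}\in X_{\rm free}$, a tolerance $\epsilon>0$, and connection radii $r_1,r_2,\dots$. Call a trajectory *free* if it lies in $X_{\rm free}$. A free trajectory $\sigma$ is:

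1. *$\epsilon$-feasible* if its ends are at distance less than $\epsilon$ from $x_{\rm start}$ and $x_{\rm end}$, respectively;
2. *$\epsilon$-optimal* if $\ell(\sigma)<\ell(\sigma')+\epsilon$ for every free trajectory $\sigma'$ from $x_{\rm start}$ to $x_{\rm end}$;
3. *robust* if it has some *clearance* $\delta>0$, meaning that $B(x,\delta)\subset X_{\rm free}$ for every $x$ on $\sigma$.

The task is to find an $\epsilon$-feasible trajectory, or one that is also $\epsilon$-optimal. The task is *robustly feasible* if it has a robust solution. For the tree planners, this solution is understood to start at the root, as in the proof in [1] (see Remark II.3).

**Assumptions 1.**

1. The space $(X,d,\mu)$ is $Q$-Ahlfors-regular on small scales, with $Q>0$.
2. A function $\mathtt{Extend}(x,x')$ returns a geodesic from $x$ to $x'$ for all $x,x'\in X$.
3. We have $0<\mu(X_{\rm rand})<\infty$.
4. Random points are drawn independently and $\mu$-uniformly from $X_{\rm rand}$.

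The *samples* $z_1,z_2,\dots$ are the random points that land in $X_{\rm free}$. They are independent and identically distributed. With $c=1/(C\mu(X_{\rm rand}))$, they satisfy
$$\mathbb P\big(z_i\in B(x,s)\big)\ge cs^Q\qquad\text{if } B(x,s)\subset X_{\rm free}\text{ and } s<s_0. \tag{1}$$

**Algorithm 1 (PRM\*).** The vertices are $z_1,\dots,z_n$. Join $v$ to $w$ whenever $d(v,w)\le r_n$ and $\mathtt{Extend}(v,w)$ is free.

**Algorithm 2 (RRT).** Fix a maximal travel distance $\Delta\in(0,\infty]$. The vertex set $V$ initially contains only the root. Until $|V|=n$, perform the following iterations $i=1,2,\dots$.

1. Set $x=z_i$ and find a vertex $v$ nearest to $x$.
2. If $d(v,x)>\Delta$, *steer*: move $x$ back along $\mathtt{Extend}(v,x)$ to within distance $\Delta$ of $v$.
3. If $\mathtt{Extend}(v,x)$ is free, insert $x$ into $V$ with parent $v$.

Write $\mathtt{Cost}(v)$ for the length of the current tree path from the root to $v$.

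**Algorithm 3 (RRT\*).** Run RRT, with two more steps after each insertion of a vertex $x$.

4. Consider the vertices $w\ne x$ for which $d(w,x)<r_{|V|}$ and $\mathtt{Extend}(w,x)$ is free. If there are any, make one that minimizes $\mathtt{Cost}(w)+d(w,x)$ the parent of $x$.
5. For each $w\neq x$ for which $d(x,w)<r_{|V|}$ and $\mathtt{Extend}(x,w)$ is free, make $x$ the parent of $w$ if $\mathtt{Cost}(x)+d(x,w)<\mathtt{Cost}(w)$.

Steps 4 and 5 change only edges, so RRT and RRT\* have the same vertices. Step 4 affects only the new vertex, and step 5 can only lower costs. Hence the cost of a vertex never increases after the iteration that inserts it.

We compare the planners with an arbitrary robust trajectory.

**Theorem II.1.** *Under Assumptions 1, let $\sigma$ be a robust trajectory of finite length $L$ from $a$ to $b$. Root the trees at $a$, and let $\epsilon>0$. With probability 1, the following hold for all sufficiently large $n$.*

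1. *RRT has a vertex in $B(b,\epsilon)$.*
2. *PRM\* has a path of length less than $L+\epsilon$ from $B(a,\epsilon)$ to $B(b,\epsilon)$, provided that its radii satisfy*
$$r_i\ge\gamma\Big(\frac{\log i}{i}\Big)^{1/Q}\quad\text{for a fixed}\quad \gamma>\gamma_0:=3\Big(\frac{1+1/Q}{c}\Big)^{1/Q}.$$
3. *RRT\* has a vertex in $B(b,\epsilon)$ of cost less than $L+\epsilon$, provided that its radii are positive and $i\,r_i^{Q+1}\to\infty$.*

*Proof.* Fix a clearance $\delta<\min(1,\epsilon,\Delta,s_0)$ for $\sigma$, and fix $\eta\in(0,1/2]$ with $2\eta(L+2)<\epsilon$. Let $0<h\le\delta/4$ be a step size, to be chosen separately for each planner.

**The balls.** Put $x_0=a$. As long as $d(x_j,b)>h$, let $x_{j+1}$ be the point of $\sigma$ at the *last* time its distance from $x_j$ is at most $h$. By continuity, $d(x_j,x_{j+1})=h$, and all later points of $\sigma$ are farther than $h$ from $x_j$. The points $x_j$ occur in order along $\sigma$, so $j$ steps require $jh\le L$. The construction therefore stops at some $x_m$, with
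$$mh\le L,\qquad d(x_m,b)\le h,\qquad d(x_j,x_k)\ge h\quad(j\ne k).$$
Define the *targets* $B_j=B(x_j,\eta h)$ for $0\le j\le m$. They are pairwise disjoint, and by (1) each has probability at least $c(\eta h)^Q$.

For any choice of points $y_j\in B(x_j,h)$, the triangle inequality gives three facts.

- **(a)** We have $y_0\in B(a,\epsilon)$ and $y_m\in B(b,\epsilon)$.
- **(b)** We have $d(y_{j-1},y_j)<3h$. Any geodesic of length less than $3h$ with an end at $y_j$ lies in $B(x_j,4h)$, and so is free.
- **(c)** We have $\sum_{j=1}^m d(y_{j-1},y_j)\le L+2\sum_{j=0}^m d(x_j,y_j)$.

**RRT.** Take any $h\le\delta/4$, and wait for the targets to be hit in order. That is, set $\tau_0=0$ and $y_0=a$, and for $1\le j\le m$ set
$$\tau_j=\min\{i>\tau_{j-1}: z_i\in B_j\},\qquad y_j=z_{\tau_j}.$$
These times depend only on the samples. Each $\tau_j-\tau_{j-1}$ is geometric with mean at most $1/(c(\eta h)^Q)$, so
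$$\mathbb E\,\tau_m\le\frac{L}{c\,\eta^Q h^{Q+1}}. \tag{2}$$
In particular, $\tau_m$ is almost surely finite.

We claim that iteration $\tau_j$ inserts $y_j$ (compare [6, Lemma 1]). By induction, $y_{j-1}$ is already a vertex. The vertex nearest to $y_j$ is therefore at distance less than $3h<\Delta$. No steering occurs, and the connecting geodesic is free by (b). This proves the claim.

For the same reason, every sample in $B(a,h)$ is inserted. Almost surely there are infinitely many such samples, and none repeats an existing vertex, since points have measure zero. So the tree reaches every size $n$. Doing so takes at least $n-1$ iterations, and thus the tree of size $n$ contains $y_m$ whenever $n>\tau_m$. By (a), part 1 follows.

**PRM\*.** Take $h=\frac{\gamma}{3}(\log n/n)^{1/Q}$, with $n$ large enough that $h\le\delta/4$. Then $3h\le r_n$ and $cnh^Q=\kappa\log n$, where $\kappa=c(\gamma/3)^Q>1+1/Q$.

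Call a set *empty* if it contains none of $z_1,\dots,z_n$. A set of probability $q$ is empty with probability $(1-q)^n\le e^{-nq}$. A union bound over $j$ gives
$$\mathbb P\big(\text{some }B(x_j,h)\text{ is empty}\big)\le\Big(\frac Lh+1\Big)n^{-\kappa}=O(n^{1/Q-\kappa}). \tag{3}$$

The targets are disjoint, so a union of at least $\eta/h$ of them has probability at least $(\eta/h)\,c(\eta h)^Q$. There are at most $2^{m+1}\le 2e^{L/h}$ such unions. Hence
$$\mathbb P\big(\text{at least }\eta/h\text{ targets are empty}\big)\le 2\exp\Big(\frac{L-\kappa\eta^{Q+1}\log n}{h}\Big)=O(n^{-2}), \tag{4}$$
where the last step uses $h\to0$.

Both bounds are summable in $n$. By Borel–Cantelli, almost surely neither event occurs once $n$ is large. For such $n$, let $y_j$ be a vertex nearest to $x_j$. Then $d(x_j,y_j)<h$ for every $j$, and $d(x_j,y_j)<\eta h$ with fewer than $\eta/h$ exceptions. Therefore
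$$\sum_{j=0}^m d(x_j,y_j)\le(m+1)\eta h+\frac{\eta}{h}\,h\le\eta(L+2).$$
By (b), consecutive vertices $y_j$ are equal or joined by an edge. By (c), the path through them has length at most $L+2\eta(L+2)<L+\epsilon$. By (a), part 2 follows.

**RRT\*.** Given $n$, use the times $\tau_j$ and points $y_j$ of the RRT argument with
$$h=h_n=\tfrac14\min(\delta,r_1,\dots,r_n).$$
Suppose that $\tau_m<n$. When $y_j$ is inserted, we have $|V|\le\tau_j+1\le n$, so $r_{|V|}\ge4h$. By (b), $y_{j-1}$ is a candidate parent in step 4. As in [7, Claim 1], that step therefore gives
$$\mathtt{Cost}(y_j)\le\mathtt{Cost}(y_{j-1})+d(y_{j-1},y_j).$$
Costs do not increase afterwards. Since $y_0=x_0$ and $y_j\in B_j$, induction and (c) show that, from iteration $\tau_m$ onward,
$$\mathtt{Cost}(y_m)\le L+2m\eta h\le L+2\eta L<L+\epsilon.$$
Thus, if $\tau_m<n$ for even one $n$, the conclusion of part 3 holds for that tree and all later ones. By (2) and Markov's inequality, the probability that this happens for no $n$ is at most
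$$\inf_n\ \frac{L}{c\,\eta^Q\,n h_n^{Q+1}}.$$

It remains to check that $nh_n^{Q+1}\to\infty$. Given $K$, choose $i_0$ so that $i\,r_i^{Q+1}\ge K$ for $i\ge i_0$. Then $n\,r_i^{Q+1}\ge K$ for $i_0\le i\le n$. For large $n$, the same bound holds for the finitely many $i<i_0$, and also with $\delta$ in place of $r_i$. So $n(4h_n)^{Q+1}\ge K$ for large $n$, and the infimum is zero. ∎

The statement of [1] follows by taking $\sigma$ to be a robust solution.

**Corollary II.2** ([1, Theorem II.1]). *Fix $\gamma>\gamma_0$, where $\gamma_0$ depends only on $Q$, $C$, and $\mu(X_{\rm rand})$. For a robustly feasible task satisfying Assumptions 1, almost surely the following hold for all large $n$.*

1. *RRT contains an $\epsilon$-feasible trajectory.*
2. *PRM\* contains a solution of the task if $r_i>\gamma(\log i/i)^{1/Q}$.*
3. *RRT\* contains a solution of the task if $r_i>\gamma(\log i/i)^{1/(Q+1)}$. Here any $\gamma>0$ suffices.*

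*In particular, if robust $\epsilon$-optimal solutions exist for every $\epsilon$, then PRM\* and RRT\* are asymptotically optimal, both almost surely and in probability.*

*Proof.* The radii in part 3 are positive and satisfy $i\,r_i^{Q+1}>\gamma^{Q+1}\log i\to\infty$.

Let $\sigma$ be a robust solution, with ends $a$ and $b$. If its length is infinite, use uniform continuity to replace it by an inscribed geodesic polygon with sides shorter than half its clearance. The polygon is robust, has the same ends, and has finite length.

If optimality is required, then $\ell(\sigma)\le L^*+\epsilon$, where $L^*$ is the infimum of the lengths of free trajectories from $x_{\rm start}$ to $x_{\rm end}$. In case of equality, delete a final piece of positive length, short enough to preserve $\epsilon$-feasibility.

Now $d(a,x_{\rm start})<\epsilon$, $d(b,x_{\rm end})<\epsilon$, and, where required, $\ell(\sigma)<L^*+\epsilon$. Apply Theorem II.1 with a tolerance smaller than the slack in these inequalities. For the last assertion, intersect the resulting probability-one events over $\epsilon=1,1/2,1/3,\dots$. ∎

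**Remark II.3.** Some condition linking the robust solution to the root is necessary. In the Euclidean plane, take
$$X_{\rm free}=\{(u,v):0\le u\le1,\ u^2\le v\le2u^2\}.$$
Robust trajectories start arbitrarily close to the origin. However, no nondegenerate segment from the origin is free, so a tree rooted there never grows.

**Remark II.4.** Since (3) and (4) are summable, the PRM\* guarantee also holds when fresh samples are drawn for each $n$. We have not optimized $\gamma_0$, and the Euclidean constants in [4], [5] are smaller.

## III. Applications

The examples below are shown in [1, Sections II-C and III] to satisfy Assumptions 1. We record what Theorem II.1 gives for robustly feasible tasks in them.

### A. Coupled systems and Reeds–Shepp fleets

Combine $k$ systems with regularity data $(Q_l,C_l)$, using the product measure and the $\ell^p$ combination of their metrics, where $1\le p\le\infty$. A joint ball of radius $s$ contains a product of balls of radius $k^{-1/p}s$ and lies in a product of balls of radius $s$. We may therefore take
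$$Q=\sum_l Q_l,\qquad C=k^{Q/p}\prod_l C_l.$$
The PRM\* threshold $\gamma_0$ then depends on the coupling parameter only through the factor $k^{1/p}$. The RRT\* condition does not depend on $p$.

A Reeds–Shepp car has $Q=4$. For a fleet of $k$ cars, RRT\* thus converges for any positive radii with $n r_n^{4k+1}\to\infty$. Choosing them requires no estimate of ball volumes, workspace size, or optimal cost.

### B. Fractal planning

The Sierpinski gasket, with its path metric and self-similar measure, has $Q=\log3/\log2$. Here RRT\* converges with $r_n=n^{-\alpha}$ for every $0<\alpha<\log2/\log6$.

## IV. Summary and Conclusions

We proved the convergence theorem of [1] from one row of disjoint balls and three estimates. The expected waiting time (2) handles both tree planners, and the union bounds (3) and (4) handle the roadmap. Under the same assumptions on the space and the task, the RRT\* radius condition weakens to $r_n>0$ and $nr_n^{Q+1}\to\infty$.

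The argument uses rewiring only through the fact that it never raises a cost. It does not decide whether rewiring allows the smaller radius of order $(\log n/n)^{1/Q}$, as originally proposed for Euclidean RRT\* in [4].
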